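# Prime Number Theorem for the Cycles of Hidden Markov Processes.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cycle expansion expresses the entropy of a Hidden Markov Process (HMP) through an Euler product over prime cycles, each weighted by a spectral radius $\lambda$. We ask whether the numbers $1/\lambda$ are distributed like the ordinary primes. For a non-periodic HMP with a finite irreducible hidden chain, we show that their number below $R$ is asymptotic to $R/\ln R$, unless all the weights are powers of one number. No positivity is required. If the transfer matrices have algebraic (e.g., rational) entries, or are invertible, the count equals $\operatorname{li}R+O(R^{1-\gamma})$ for some $\gamma>0$ exactly when the predictions of the process cannot be confined to a countable set. This equivalence can fail for singular matrices with transcendental entries.

## I. Introduction.

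A Hidden Markov Process (HMP) is the record of noisy observations of a Markov chain [1]. Its probabilities are given by products of matrices, and its entropy has in general no simple formula [2]. Allahverdyan [3] computed the entropy by the cycle expansion [4]. The central object of that method is the inverse zeta function
$$\xi(z,n)=\prod_w\left(1-z^{|w|}\lambda_w^{\,n}\right),\tag{1}$$
where $w$ runs over the prime cycles of observed symbols and $\lambda_w$ is the spectral radius of the corresponding matrix product.

In [3] this product is expanded in $z$, with $n$ real. If one puts $z=1$ and lets $n$ be complex, it becomes an Euler product of Riemann's type, with $1/\lambda_w$ in the role of the primes. Do these numbers obey the prime number theorem? And which feature of the process decides whether the error is smaller than the main term by a power?

The first question has a known answer for Markov chains, and for positive transfer matrices, whose law is a Gibbs measure [5]. It is also answered for Hölder weights on countable shifts [6]. Power savings come from the method of Dolgopyat [7, 8]. This method has been developed for Cantor sets and Axiom A flows [9], for expanding maps with countably many branches [10], and for irreducible projective Anosov groups [11]. A related spectral gap holds for Zariski dense random walks on split semisimple groups [12]. In the other direction, almost periodicity rules out a power saving for Markov chains [13]. The same contrast appears in the analysis of information sources [14].

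These results do not cover a general HMP. Its law need not be a Gibbs measure, and $\lambda_w$ can be a maximum over several competing families of hidden paths. Its matrices can be singular, so the contraction of predictions has no lower bound per step. The cancellations in Dolgopyat's method must also be produced without any assumption on the group generated by the matrices.

This paper treats every non-periodic HMP with a finite irreducible hidden chain. The prime number theorem holds apart from the obvious lattice obstruction (Theorem 1). For algebraic entries, or invertible matrices, the only obstruction to a power saving is that the process has countably many predictions (Theorem 2). Some such assumption on the matrices is needed (Theorem 3).

The paper is organized as follows. Section II gives the definitions and the results. Section III cuts the process into blocks with exponentially decaying memory, and section IV describes the predictions of these blocks. Section V settles the case of independent blocks. Sections VI and VII treat dependent blocks. Section VIII discusses examples, including the two models of [3], and proves Theorem 3. Auxiliary facts are collected in the Appendices.

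## II. Definitions and results.

### A. The process and its cycles.

Let $T(1),\dots,T(M)$ be non-negative $L\times L$ matrices. The entry $T_{ij}(s)$ is the probability that the hidden chain moves from $j$ to $i$ and the symbol $s$ is observed. We assume that the stochastic matrix $\sum_sT(s)$ is irreducible, so that its stationary vector $|{\rm st}\rangle$ is positive.

Words are written with the latest symbol on the left. For $w=s_1\dots s_N$ put $|w|=N$ and
$$T_w=T(s_1)\cdots T(s_N),\qquad P(w)=\langle{\rm un}|T_w|{\rm st}\rangle,\qquad \langle{\rm un}|=(1,\dots,1).$$
These probabilities define a stationary ergodic process $\mathcal X=(\mathcal X_k)_{k\in\mathbb Z}$. We assume that it is *non-periodic*, i.e., not carried by the shifts of one periodic sequence. Irreducibility and non-periodicity are assumed in all statements below.

We write $f\asymp g$ if $f/g$ lies between two positive constants. The constants $c,C,\delta>0$ and $\theta<1$ may change from line to line. Since $P(w)\asymp\|T_w\|$, the spectral radius of $T_w$ is
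$$\lambda_w=\lim_{k\to\infty}P(w^k)^{1/k}.\tag{2}$$
It thus depends only on the process. Also $\lambda_w<1$, since otherwise $P(w^k)\ge c$ and a periodic sequence would have positive probability.

A *prime cycle* is a word that is not a power of a shorter word, taken up to cyclic rotation. Define
$$\mathcal N(R)=\#\{\text{prime cycles } w:\ \lambda_w\ge 1/R\}.$$
The process is *lattice* if all the non-zero $\lambda_w$ are integer powers of one number.

The *prediction* of $\mathcal X$ is the conditional law of $(\mathcal X_1,\mathcal X_2,\dots)$ given $(\mathcal X_0,\mathcal X_{-1},\dots)$. It is also called the causal state [15]. We call $\mathcal X$ *countably unifilar* if its prediction lies almost surely in a fixed countable set. The predictions then form a countable hidden chain whose next state is determined by the present state and the next symbol.

### B. Statement of the results.

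**Theorem 1.** *One has $\mathcal N(R)\sim R/\ln R$ for $R\to\infty$ if and only if $\mathcal X$ is not lattice.*

We say that there is a *power saving* if, for some $\gamma>0$,
$$\mathcal N(R)=\operatorname{li}R+O(R^{1-\gamma}),\qquad \operatorname{li}R=\int_2^R\frac{dr}{\ln r}.\tag{3}$$
We shall use the following condition: for some $c>0$,
$$\text{every non-zero singular value of every } T_w \text{ is at least } c^{|w|}.\tag{4}$$
It clearly holds if all $T(s)$ are invertible. It also holds if all their entries are algebraic numbers; see Appendix B.

**Theorem 2.**

*(a) If $\mathcal X$ is countably unifilar, there is no power saving.*

*(b) If $\mathcal X$ is not countably unifilar and (4) holds, there is a power saving.*

**Theorem 3.** *There is an HMP with $L=3$, $M=4$ and strictly positive transfer matrices which is not countably unifilar and has no power saving.*

## III. Cutting the process into blocks.

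The purpose of this section is to replace $\mathcal X$ by a process with exponentially decaying memory, while changing $\mathcal N(R)$ only by $O(R^{1-\delta})$. Condition (4) is not used here.

### A. Return words.

The support of a vector or a matrix is the set of positions of its non-zero entries.

**Lemma 1.** *There are a non-empty word $m$ and two families $I_1,\dots,I_\rho$ and $J_1,\dots,J_\rho$, each consisting of disjoint non-empty sets of hidden states, with the following properties.*

*(i) $T_m$ has the smallest rank among the non-zero products, and its support is $\bigcup_\alpha I_\alpha\times J_\alpha$.*

*(ii) If $w$ begins and ends with $m$ and $T_w\ne0$, the support of $T_w$ is $\bigcup_\alpha I_{\pi\alpha}\times J_\alpha$ for some permutation $\pi$.*

This is a matrix form of the theory of transition classes [16]. A proof is given in Appendix A.

From any hidden state the chain can reach $J_1$ and then emit $m$, ending in $I_1$. Hence, for every initial state,
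$$\Pr[\,\text{no occurrence of } m \text{ ends in } I_1 \text{ during } j \text{ steps}\,]\le C\theta^j.\tag{5}$$

A non-empty word $e$ is a *return word* if $T_{em}\neq0$ and $m$ occurs in $em$ exactly twice, as its beginning and as its end. Let $\mathcal R$ be the set of return words and $\mathcal R^*$ the set of their concatenations. By Lemma 1, $T_e$ takes non-negative vectors with support $I_\alpha$ to vectors with support $I_{\pi_e\alpha}$, for a permutation $\pi_e$. Thus every $a\in\mathcal R^*$ defines a permutation $\pi_a$. The elements of $\mathcal R^*$ are exactly the words $a$ such that $am$ begins with $m$ and $T_{am}\ne0$, and their factorization into return words is unique.

Let $\mathcal C_\alpha$ be the cone spanned by the columns of $T_m$ with index in $J_\alpha$. The entries on $I_\alpha$ of any non-zero vector in $\mathcal C_\alpha$ are uniformly comparable. Since $am$ begins with $m$, we have $T_a\mathcal C_\alpha\subset\mathcal C_{\pi_a\alpha}$.

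Let $u_\alpha\in\mathcal C_\alpha$ be the restriction of $T_m|{\rm st}\rangle$ to $I_\alpha$, normalized to have sum one. Put $P_\alpha(a)=\langle{\rm un}|T_a|u_\alpha\rangle$. On $\mathcal R^k$ this is the law of the next $k$ return words, given that $m$ has just ended in $I_\alpha$. The comparability of entries gives
$$P_\alpha(ab)\asymp P_{\pi_b\alpha}(a)\,P_\alpha(b),\qquad a,b\in\mathcal R^*.\tag{6}$$

### B. Sectors.

Write $\alpha\sim\alpha'$ if $P_\alpha(a)\asymp P_{\alpha'}(a)$ uniformly in $a\in\mathcal R^*$, and call the equivalence classes *sectors*. By (6), the permutations $\pi_a$ permute the sectors. Put
$$H_a=\max_{\alpha\not\sim\alpha'}\sqrt{P_\alpha(a)P_{\alpha'}(a)},$$
with $H_a=0$ if there is only one sector.

**Lemma 2.** $\sum_{a\in\mathcal R^k}H_a\le C\theta^k$.

*Proof.* By (6), $H_{ab}\le CH_aH_b$. It therefore suffices to show that the sums tend to zero. This holds if, for $\alpha\not\sim\alpha'$, the laws $P_\alpha$ and $P_{\alpha'}$ of the infinite sequence of return words are mutually singular.

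After exchanging $\alpha$ and $\alpha'$ if necessary, we can choose $b$ with $P_\alpha(b)/P_{\alpha'}(b)$ as large as we wish. The permutations $\pi_a$ form a finite group. So by (6), under either law, the accumulated permutation equals the identity infinitely often almost surely.

Perform successive non-overlapping trials: wait for the identity, then check whether the next return words spell $b$. By (6), the conditional probability of success is at least $P_\alpha(b)/C$ under the first law, and at most $CP_{\alpha'}(b)$ under the second. For a suitable $b$, the strong law for bounded martingale differences separates the two frequencies of success. ∎

### C. The block process.

Let $\Gamma_1$ be the sector containing $1$. A *mark* is a time at which an occurrence of $m$ ends in $\bigcup_{\alpha\in\Gamma_1}I_\alpha$. A *block* is the word observed between two consecutive marks. The possible blocks form a countable alphabet $\mathcal A$. It consists of the non-empty concatenations $a=e_1\dots e_k$ with $\pi_a\Gamma_1=\Gamma_1$ such that no shorter final segment $e_i\dots e_k$ has this property. There are at least two blocks, because $\mathcal X$ is non-periodic.

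Conditionally on a mark at time $0$, the blocks form a stationary sequence. Let $x=(x_1,x_2,\dots)\in\Omega=\mathcal A^{\mathbb N}$ list the past blocks, the latest first, and let $\nu$ be its law. For $a\in\mathcal A^k$, let $[a]$ be the set of sequences beginning with $a$. We keep $|a|$ for the number of *original symbols* in $a$. By stationarity,
$$\nu[a]=\langle{\rm un}|T_a|u_0\rangle,\tag{7}$$
where $u_0$ is the normalized restriction of $T_m|{\rm st}\rangle$ to $\bigcup_{\alpha\in\Gamma_1}I_\alpha$.

Call a list of non-negative numbers $\lambda$ *negligible* if $\sum\lambda^{1-\delta}<\infty$ for some $0<\delta<1$. By Hölder's inequality, a list is negligible if it splits into parts $j=1,2,\dots$, where part $j$ has at most $CM^j$ terms and sum at most $C\theta^j$. Thus (5) gives
$$\sum_{e\in\mathcal A}\nu[e]\exp(\delta|e|)<\infty,\qquad \sum_{e\in\mathcal A}\nu[e]^{1-\delta}<\infty.\tag{8}$$

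**Lemma 3.** *There are positive functions $g_a$ on $\Omega$, for $a\in\mathcal A^*$, such that*
$$g_{ab}(x)=g_a(bx)g_b(x),\qquad\sum_{e\in\mathcal A}g_e=1,\qquad g_a(x)\asymp\nu[a],\qquad \nu[aw]=\int_{[w]}g_a\,d\nu.\tag{9}$$
*Moreover, for a fixed $0<\vartheta<1$, one has $|\ln g_e(x)-\ln g_e(y)|\le C\vartheta^k$ whenever $e\in\mathcal A$ and $x,y$ share their first $k$ blocks.*

*Proof.* For a return word $e$, the map $T_e$ from the open orthant of $I_\alpha$ to that of $I_{\pi_e\alpha}$ does not expand Hilbert's projective metric. A concatenation of $|m|$ return words begins with $m$, so it maps this orthant into one of the cones $\mathcal C_{\alpha'}$. These cones have finite projective diameter. By Birkhoff's theorem [17], such a concatenation is a uniform strict contraction.

Hence for $\alpha\in\Gamma_1$ the normalized vectors $T_{x_1\dots x_k}u_{\alpha_k}$, where $\alpha_k=\pi_{x_1\dots x_k}^{-1}\alpha$, converge uniformly and exponentially to a vector $u_\alpha(x)\in\mathcal C_\alpha$. Define the geometric mean
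$$\bar g_a(x)=\prod_{\alpha\in\Gamma_1}\langle{\rm un}|T_a|u_\alpha(x)\rangle^{1/|\Gamma_1|}.\tag{10}$$
Since blocks permute $\Gamma_1$, we have $\bar g_{ab}(x)=\bar g_a(bx)\bar g_b(x)$. The definition of a sector gives $\bar g_a(x)\asymp\nu[a]$. So $\nu$ is an invariant Gibbs measure, with zero pressure, for the potential $\varphi(ex)=\ln\bar g_e(x)$. This potential varies by at most $C\vartheta^k$ on cylinders of $k\ge1$ blocks, and $\sum_e\sup\bar g_e<\infty$.

We now use the Ruelle–Perron–Frobenius theorem for countable full shifts [18]. It states that such a potential has a unique invariant Gibbs measure. This measure is the product of an eigenmeasure of the transfer operator and a Hölder eigenfunction $h$ bounded away from $0$ and $\infty$. The functions $g_a(x)=\bar g_a(x)h(ax)/h(x)$ then have all the stated properties. ∎

In particular $\nu[ab]\asymp\nu[a]\nu[b]$. Since there are at least two blocks, also $g_e\le\theta<1$ for all $e\in\mathcal A$.

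### D. Comparison of the cycles.

Give a prime cycle $a$ over the alphabet $\mathcal A$ the weight
$$\hat\lambda_a=g_a(aaa\dots)=\lim_{j\to\infty}\nu[a^j]^{1/j},$$
and let $\hat{\mathcal N}(R)$ be the corresponding counting function.

**Lemma 4.** *The lists $(\lambda_w)$ and $(\hat\lambda_a)$ of weights of prime cycles coincide after a negligible list is deleted from each. Hence $\mathcal N(R)=\hat{\mathcal N}(R)+O(R^{1-\delta})$.*

*Proof.* The cycles of $\mathcal X$ whose periodic sequence avoids $m$ are negligible, by (5) and $\lambda_w\le CP(w)$. The remaining cycles of positive weight are exactly the prime cycles over $\mathcal R$.

Consider the graph whose vertices are the sectors, with an edge $\Gamma\to\pi_e\Gamma$ for each $e\in\mathcal R$. A prime closed path of this graph is specified by a prime cycle $a$ over $\mathcal R$, with a fixed representative, and an orbit $O$ of $\pi_a$ on the sectors. Give it the weight $\lambda_{a,O}^{|O|}$, where
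$$\lambda_{a,O}=\lim_{j\to\infty}P_\alpha(a^j)^{1/j}\le1,\qquad\alpha\in\Gamma\in O.$$
The paths that visit $\Gamma_1$ are the prime cycles over $\mathcal A$, with the weights $\hat\lambda$. The other paths are negligible, by (5) and (6). It remains to compare all the closed paths with the cycles over $\mathcal R$.

By (2), $\lambda_a=\max_O\lambda_{a,O}$. Put $P_\Gamma(a)=\max_{\alpha\in\Gamma}P_\alpha(a)$, and let $\Gamma^*$ maximize it. By (6),
$$\lambda_{a,O}\le C\prod_{\Gamma\in O}P_\Gamma(a)^{1/|O|}.$$
For $\Gamma\ne\Gamma^*$ we have $P_\Gamma(a)\le H_a$ and $P_\Gamma(a)P_{\Gamma^*}(a)\le H_a^2$. Therefore $\lambda_{a,O}\le CH_a$ unless $O=\{\Gamma^*\}$.

If $\lambda_a>CH_a$, then $\{\Gamma^*\}$ is an orbit, and its path has weight exactly $\lambda_a$. Match $a$ with this path. For each $a$ there remain at most $L+1$ unmatched cycles and paths, each of weight at most $CH_a$.

Finally, (5) and (6) give $\sum_{a\in\mathcal R^k}H_a^{1-\delta}\le C^k$ for some $\delta$. Interpolating with Lemma 2 by Hölder's inequality shows that the list $(H_a)$ is negligible. ∎

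## IV. Predictions of the block process.

In this section we describe how the law of the next blocks depends on the past $x$.

### A. Linear representation.

Let $V$ be the image of $T_m$. For $a\in\mathcal A^*$, the matrix $T_a$ maps $V$ into $V$. It does so bijectively, because $T_{am}\ne0$ and the rank of $T_m$ is minimal. Consider the invariant subspaces
$$V'=\operatorname{span}\{T_au_0:a\in\mathcal A^*\}\subset V,\qquad V''=\{v\in V':\langle{\rm un}|T_a|v\rangle=0\ \text{ for all }a\in\mathcal A^*\}.$$
Give $W=V'/V''$ the quotient Euclidean norm. Let $B_a$, $\ell$ and $v_0$ be induced by $T_a$, $\langle{\rm un}|$ and $u_0$. The maps $B_a$ are invertible, and the functionals $\ell_a=\ell\circ B_a$ span the dual of $W$.

If (4) holds, then
$$\|B_a^{-1}\|\le C^{|a|}.\tag{11}$$
Indeed, write $v\in V$ as $T_my$, with $y$ orthogonal to $\ker T_m=\ker T_{am}$. Then $|T_av|\ge c^{|a|+|m|}|y|\ge c^{|a|+|m|}|v|/\|T_m\|$.

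By (7) and Lemma 3, the limit $u(x)=\lim_kB_{x_1\dots x_k}v_0/\nu[x_1\dots x_k]$ exists in $W$, and
$$g_a(x)=\ell_a(u(x)),\qquad \ell(u(x))=1,\qquad B_au(x)=g_a(x)\,u(ax).\tag{12}$$
The map $u$ is bounded and Hölder, since finitely many $g_a$ serve as its coordinates. Its values span $W$, since $B_wv_0=\int_{[w]}u\,d\nu$.

Fix a finite set $\Omega_0\subset\Omega$ whose images under $u$ form a basis. Evaluating on this basis gives $\|\ell_a\|\le C\nu[a]$. Therefore
$$|\ln g_a(x)-\ln g_a(y)|\le C\,|u(x)-u(y)|\qquad\text{for all }a\in\mathcal A^*.\tag{13}$$
Note that $\dim W=1$ exactly when $u$ is constant, i.e., when the blocks are independent.

### B. The scale of a cylinder.

In this subsection $\dim W\ge2$. For $w\in\mathcal A^*$, let $\tau(w)$ be the diameter of $u([w])$.

**Lemma 5.** *One has $\tau(w)>0$ and*
$$\tau(aw),\ \tau(wa)\le C\vartheta^k\tau(w)\qquad\text{for }a\in\mathcal A^k.\tag{14}$$
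*If (4) holds, then also $\tau(wa)\ge C^{-|a|}\tau(w)$.*

*Proof.* On a bounded part of the hyperplane $\ell=1$ one has $|v-v'|\asymp|v\wedge v'|$. By (12),
$$|u(wx)-u(wy)|\asymp\nu[w]^{-2}\,\big|(\wedge^2B_w)\,(u(x)\wedge u(y))\big|.$$
The vectors $u(x)\wedge u(y)$ with $x,y\in\Omega_0$ span $\wedge^2W$. Hence
$$\tau(w)\asymp\max_{x,y\in\Omega_0}|u(wx)-u(wy)|\asymp\frac{\|\wedge^2B_w\|}{\nu[w]^2}.\tag{15}$$
This gives $\tau(w)>0$ and $\tau(aw)\le C\tau(a)\tau(w)$. Since $u$ is Hölder, $\tau(a)\le C\vartheta^k$, and (14) follows. The last claim follows from (11), (15) and
$$\|\wedge^2B_w\|\le\|B_a^{-1}\|^2\,\|\wedge^2B_{wa}\|,\qquad \nu[wa]\le\nu[w].\qquad∎$$

The next lemma shows that the non-integrability required by Dolgopyat's method holds automatically in every cylinder, at the scale of that cylinder.

**Lemma 6.** *There are $c_0,C_0>0$ and, for every large $N$, a finite set $\mathcal B_N\subset\mathcal A^N$ with the following property. For each $w\in\mathcal A^*$ there are $b,b'\in\mathcal B_N$ such that, for all $x\in[wb]$ and $y\in[wb']$, some $a,a'\in\mathcal B_N$ satisfy*
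$$c_0\,\tau(w)\le\Delta\le C_0\,\tau(w),\qquad \Delta=\ln\frac{g_a(x)\,g_{a'}(y)}{g_a(y)\,g_{a'}(x)}.\tag{16}$$
*The constants $c_0,C_0$ do not depend on $N$.*

*Proof.* Put into $\mathcal B_N$ the first $N$ blocks of each point of $\Omega_0$. By (14) and (15), for large $N$ two of these words, $b$ and $b'$, satisfy
$$|u(x)-u(y)|\ge c\,\tau(w)\qquad\text{for all }x\in[wb],\ y\in[wb'].$$

For $v\in\ker\ell$ let $\phi_N(v)=\sup_{a\in\mathcal A^N}\ell_a(v)/\nu[a]$. This is non-decreasing in $N$, because $\ell_a=\sum_e\ell_{ea}$ and $\nu[a]=\sum_e\nu[ea]$. If $v\neq0$, some $\ell_a(v)$ is non-zero, while $\sum_{a\in\mathcal A^N}\ell_a(v)=0$ for every $N$. So $\phi_N(v)>0$ for some $N$.

By compactness there is $c>0$ such that $\phi_N>c$ on the unit sphere of $\ker\ell$ for all large $N$. By compactness again, for each such $N$ finitely many words $a$ suffice for this inequality. Add them to $\mathcal B_N$.

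Applying the inequality to $\pm(u(x)-u(y))$, and using $g_a\asymp\nu[a]$, gives $a$ and $a'$ satisfying the lower bound in (16). The upper bound is (13). ∎

### C. Countable unifilarity.

**Lemma 7.** *$\mathcal X$ is countably unifilar if and only if $\dim W=1$.*

*Proof.* Given that $m$ has just ended in $I_\alpha$, the last $k$ return words spell $a$ with probability $\asymp P_{\pi_a^{-1}\alpha}(a)$. By Lemma 2, the laws of the observed past for different sectors are mutually singular. So the observed past determines almost surely whether the present time is a mark.

At a mark, the observed past and $x$ determine each other, and so do the observed future and the future blocks. The prediction at a mark is thus given by the numbers $g_a(x)$. By (12), it is in one-to-one correspondence with $u(x)$.

If $\dim W=1$, the prediction at a mark is constant. At any other time it is determined by the finite word observed since the last mark. Hence there are countably many predictions.

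Let $\dim W\ge2$, and fix $v\in W$ and a large $N$. By Lemma 6, every cylinder $[w]$ contains a cylinder $[wb]$, with $b\in\mathcal B_N$, on which $u\ne v$. Its relative measure is bounded below. Iterating gives $\nu\{u=v\}=0$. So the prediction at a mark has no atoms, and marks have positive probability. ∎

## V. Independent blocks.

Here we prove Theorem 2(a), and Theorem 1 for countably unifilar processes. By Lemma 4 it suffices to study $\hat{\mathcal N}$. Its zeta function is
$$\zeta(n)=\prod_a\big(1-\hat\lambda_a^{\,n}\big)^{-1}=\exp\sum_{k\ge1}\frac{Y_k(n)}{k},\qquad Y_k(n)=\sum_{w\in\mathcal A^k}g_w(www\dots)^n.\tag{17}$$
It converges for $\operatorname{Re}n>1$, because $Y_k(1)\le C$ and $g_e\le\theta$. Appendix C states the three classical facts (T1)–(T3) that relate $\zeta$ to $\hat{\mathcal N}$.

Let $\dim W=1$. Then
$$1/\zeta(n)=1-F(n),\qquad F(n)=\sum_{e\in\mathcal A}\nu[e]^n .$$
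By (8), $F$ converges absolutely for $\operatorname{Re}n\ge1-\delta$. Also $F(1)=1$ and $F'(1)<0$.

### A. Absence of a power saving.

We use almost periodicity, as in [13]. By Dirichlet's theorem on simultaneous approximation, there are $t_j\to\infty$ with $F(n+it_j)\to F(n)$ uniformly for $\operatorname{Re}n\ge1-\delta$. By Hurwitz's theorem, $1-F$ has zeros at points $1+it_j+o(1)$. These are poles of $\zeta'/\zeta$, so (T3) excludes a power saving. This proves Theorem 2(a).

### B. The main term.

If $F(1+it)\ne1$ for all real $t\ne0$, then (T1) gives $\mathcal N(R)\sim R/\ln R$. Otherwise $\nu[e]^{it}=1$ for some $t\neq 0$ and all $e$. All the numbers $\nu[a]$ then lie in $\varrho^{\mathbb Z}$ for some $0<\varrho<1$. We show that $\mathcal X$ is lattice in this case.

Let $\lambda_w>0$ and $p=L!$. By the Perron–Frobenius theorem, $\lambda_w^p$ is the only eigenvalue of $T_w^p$ of maximal modulus. Also $(T_w^{pj})_{ii}\ge c\lambda_w^{pj}$ for some state $i$ and all large $j$.

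Choose a word $b'$ leading from a state of $I_1$ to $i$, and a word $b$ leading from $i$ to $J_1$. Then $a_j=m\,b\,w^{pj}\,b'$ belongs to $\mathcal R^*$ and $\pi_{a_j}1=1$, so $a_j\in\mathcal A^*$. By (7) and the Jordan form,
$$\nu[a_j]=\lambda_w^{pj}\,\big(q(j)+o(1)\big)$$
for a polynomial $q$. This polynomial is non-zero, because $\nu[a_j]\ge c\lambda_w^{pj}$. Hence $\lambda_w^p=\lim_j\nu[a_{j+1}]/\nu[a_j]\in\varrho^{\mathbb Z}$, and $\mathcal X$ is lattice.

Conversely, for any lattice process $\mathcal N$ is constant between consecutive terms of a geometric progression. It then cannot be asymptotic to $R/\ln R$.

## VI. Dependent blocks: cancellations.

In this section and the next, $\dim W\ge2$. We estimate the transfer operator at large frequencies. The scheme of majorants is Dolgopyat's [7]. The idea of requiring cancellation only at a positive fraction of the steps, controlled by large deviations, is taken from [19].

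### A. The transfer operator.

For $x\ne y$ let $d(x,y)=\tau(w)$, where $w$ is the longest common beginning of $x$ and $y$. This is an ultrametric on $\Omega$. On bounded $d$-Lipschitz functions, with the norm $\|f\|=\sup|f|+\operatorname{Lip}f$, define
$$\mathcal M_nf(x)=\sum_{e\in\mathcal A}g_e(x)^nf(ex),\qquad \mathcal P=\mathcal M_1.$$
Then $\mathcal P1=1$ and $\int\mathcal Pf\,d\nu=\int f\,d\nu$.

Write $\sigma=\operatorname{Re}n$. By (8), (9) and Hölder's inequality, we can fix $\delta$ so small that
$$\sum_{a\in\mathcal A^k}\nu[a]^\sigma\le C\vartheta^{-k/2}\qquad\text{for }\sigma\ge1-\delta.\tag{18}$$
For $|\sigma-1|\le\delta$, inequality (13) gives $|g_a(x)^n-g_a(y)^n|\le C|n|\,\nu[a]^\sigma d(x,y)$. Hence
$$|\mathcal M_n^kf(x)-\mathcal M_n^kf(y)|\le C\sum_{a\in\mathcal A^k}\nu[a]^\sigma\Big(|n|\,d(x,y)\,|f(ay)|+|f(ax)-f(ay)|\Big),\tag{19}$$
where $d(ax,ay)\le C\vartheta^kd(x,y)$ by (14). Thus $\mathcal M_n$ is locally bounded in norm. Its values $\mathcal M_nf(x)$ are analytic in $n$, so by Cauchy's estimates it is analytic in operator norm.

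### B. One step.

Fix $t_0>0$, let $|t|\ge t_0$, and write $\mathcal M=\mathcal M_{1+it}$. Constants may depend on $t_0$. Say that a bounded measurable function $Q\ge0$ *controls* $f$ if, for all $x,y$,
$$|f(y)|^2\le Q(y),\qquad |f(x)-f(y)|\le A|t|\,d(x,y)\sqrt{Q(y)}.$$
In that case (19) and the Cauchy–Schwarz inequality give $|\mathcal M^kf|^2\le\mathcal P^kQ$ and
$$|\mathcal M^kf(x)-\mathcal M^kf(y)|\le C_1(1+A\vartheta^k)\,|t|\,d(x,y)\sqrt{\mathcal P^kQ(y)},\tag{20}$$
with $C_1$ independent of $A$. We fix $A=4C_1$. The coefficient $C_1(1+A\vartheta^k)$ is then at most $A/2$ whenever $A\vartheta^k\le1$.

**Lemma 8.** *Let $\varepsilon_0=\min(1,1/C_0)$, and let $N$ be large enough. For each $\varepsilon_1\in(0,\varepsilon_0]$ there is $\eta\in(0,\frac12]$, independent of $t$, with the following property. Let $Q$ control $f$, and put*
$$G=\{x:\ |\mathcal M^Nf(x)|^2\le(1-\eta)\,\mathcal P^NQ(x)\}.$$
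*Then $(1-\eta\mathbf 1_G)\,\mathcal P^NQ$ controls $\mathcal M^Nf$. Moreover, for every $w$ with $\varepsilon_1\le|t|\tau(w)\le\varepsilon_0$ there is $b\in\mathcal B_N$ with $[wb]\subset G$.*

*Proof.* The first claim follows from (20) and the definition of $G$.

For the second, take $b,b'$ from Lemma 6. Suppose that some $x\in[wb]$ and some $y\in[wb']$ both lie outside $G$. Put $\tilde f=\mathcal M^Nf$ and $z_a(x)=g_a(x)^{it}f(ax)$, so that $\tilde f=\sum_ag_az_a$. Then
$$\sum_{a\in\mathcal A^N}g_a(x)\Big(|z_a(x)-\tilde f(x)|^2+\big[Q(ax)-|f(ax)|^2\big]\Big)=\mathcal P^NQ(x)-|\tilde f(x)|^2<2\eta\,|\tilde f(x)|^2.$$
All the terms on the left are non-negative, so $\tilde f(x)\neq0$.

Let $p>0$ be a lower bound for the functions $g_a$ with $a\in\mathcal B_N$. Put $\kappa=\sqrt{2\eta/p}$, and assume $\kappa\le\frac12$. For $a\in\mathcal B_N$ we obtain
$$|z_a(x)/\tilde f(x)-1|\le\kappa,\qquad Q(ax)\le2|f(ax)|^2,$$
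and the same holds at $y$. Since $Q$ controls $f$,
$$|f(ax)/f(ay)-1|\le CA\vartheta^N|t|\tau(w).$$
The right side is at most $\frac12$ for large $N$. With $a,a'$ from (16),
$$e^{it\Delta}=\frac{z_a(x)\,z_{a'}(y)}{z_{a'}(x)\,z_a(y)}\cdot\frac{f(ay)\,f(a'x)}{f(ax)\,f(a'y)}.$$
Since $|t\Delta|\le1$, it follows that
$$\tfrac12c_0|t|\tau(w)\le|e^{it\Delta}-1|\le C\kappa+CA\vartheta^N|t|\tau(w).$$
Here $c_0$ and $C$ do not depend on $N$. Choose $N$ with $CA\vartheta^N\le c_0/4$, and then $\eta$ with $C\kappa<c_0\varepsilon_1/4$. This gives a contradiction. ∎

We now fix $N$ so large that also $C\vartheta^N\le\frac12$ in (14).

### C. Many steps.

Put $\|f\|_t=\max\big(\sup|f|,\ \operatorname{Lip}f/(A|t|)\big)$. Thus $\|f\|_t\le1$ means that $Q=1$ controls $f$. By (20), the norms $\|\mathcal M^l\|_t$ are bounded uniformly in $l$ and $t$.

**Lemma 9.** *For every finite $t_1>t_0$ there are $C$ and $\theta<1$ such that*
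$$\|\mathcal M^l_{1+it}\|_t\le C|t|\,\theta^l\qquad(t_0\le|t|\le t_1,\ \ l\ge0).\tag{21}$$
*If (4) holds, (21) is valid uniformly for all $|t|\ge t_0$.*

*Proof.* Let $\|f\|_t\le1$.

*Bounded frequencies.* Choose $w$ with $t_1\tau(w)\le\varepsilon_0$, and apply Lemma 8 with $\varepsilon_1=t_0\tau(w)$ and $Q=1$. If $wb$ has $j$ blocks, then $|\mathcal M^{N+j}f|^2\le1-\eta g_{wb}\le1-c$. Together with (20), this gives $\|\mathcal M^{N+j}\|_t\le\theta<1$, and (21) follows.

*Large frequencies.* Assume (4), let $|t|$ be large, and put
$$k=\big\lceil\log_2\big(|t|\tau(\emptyset)/\varepsilon_0\big)\big\rceil\asymp\ln|t|.$$
Apply Lemma 8 $k$ times, starting from $Q=1$, with an $\varepsilon_1$ to be chosen independently of $t$. This produces sets $G_1,\dots,G_k$. If $S$ is the shift on $\Omega$, then $\psi\,\mathcal P\varphi=\mathcal P(\varphi\cdot\psi\circ S)$. Therefore
$$\int|\mathcal M^{kN}f|^2\,d\nu\le\int\prod_{j=1}^k\big(1-\eta\mathbf 1_{G_j}(S^{jN}x)\big)\,d\nu(x).\tag{22}$$

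Write $x=y_0y_1y_2\dots$ with $y_i\in\mathcal A^N$. Given $y_0,\dots,y_{i-1}$, the conditional probability of $y_i=b$ is $\asymp\nu[b]$. For $j\le i$ put
$$D(j,i)=|t|\,\tau(y_j\dots y_{i-1}).$$
Adding one $y$ at either end divides $D$ by at least $2$. By Lemma 5, adding $y_i$ on the right divides it by at most $C_2^{|y_i|}$.

Take $\varepsilon_1=\varepsilon_0C_2^{-K}$, with $K$ chosen below. Call an index $i\le2k$ *ready* if $\varepsilon_1\le D(j,i)\le\varepsilon_0$ for some $1\le j\le\min(i,k)$. This depends only on $y_0,\dots,y_{i-1}$. Let $\mathsf r$ be the number of ready indices.

*Step 1: there are many ready indices.* For $1\le j\le k$, let $i(j)$ be the least $i\ge j$ with $D(j,i)\le\varepsilon_0$. Then $j<i(j)\le2k$, and for $i=i(j)$ we have
$$\varepsilon_0C_2^{-|y_{i-1}|}\le D(j,i)\le\varepsilon_0.$$
So $i=i(j)$ is ready if $|y_{i-1}|\le K$. Since $D(j,i)$ at least doubles when $j$ increases by one, a given $i$ equals $i(j)$ for at most $C_3|y_{i-1}|$ values of $j$. Counting all $j$ gives
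$$k\le C_3K\,\mathsf r+C_3\sum_{i<2k}|y_i|\,\mathbf 1_{|y_i|>K}.$$

By (8), we can choose $K$ so large that the conditional expectation of $\exp(\delta|y_i|\mathbf 1_{|y_i|>K})$ is always at most $\exp(\delta/(8C_3))$. By Markov's inequality, the last sum exceeds $k/(2C_3)$ with probability at most $\exp(-\delta k/(4C_3))$. Outside this event, $\mathsf r\ge k/(2C_3K)$.

*Step 2: ready indices produce cancellation.* At a ready index $i$, take the least admissible $j$. Lemma 8 gives $b\in\mathcal B_N$ with $[y_j\dots y_{i-1}b]\subset G_j$. Call $i$ a *success* if $y_i=b$. This has conditional probability at least some $p'>0$, and it implies $S^{jN}x\in G_j$.

Each $j$ is used by at most $C_4=1+\log_2(\varepsilon_0/\varepsilon_1)$ indices $i$. So if there are $\mathsf s$ successes, the product in (22) is at most $q^{\mathsf s}$, where $q=(1-\eta)^{1/C_4}$. Successive conditioning gives
$$\int q^{\mathsf s}\,\big(1-p'(1-q)\big)^{-\mathsf r}\,d\nu\le1.$$
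With Step 1, we conclude that $f_1=\mathcal M^{kN}f$ satisfies $\int|f_1|^2d\nu\le2e^{-ck}$. Also $\|f_1\|_t\le1$, by (20).

*Step 3: passage to the norm.* By (9) and (14),
$$\sup|\mathcal M^jf_1|\le\sup\mathcal P^j|f_1|\le C\int|f_1|\,d\nu+C|t|\vartheta^j.$$
By (19), $\|\mathcal M^{2j}f_1\|_t\le C\sup|\mathcal M^jf_1|+C\vartheta^j$. Take $j$ to be a large multiple of $\ln|t|$, rounded to an integer. For large $|t|$ we obtain
$$\|\mathcal M^{l_0}\|_t\le|t|^{-c},\qquad l_0=kN+2j\le C\ln|t|,$$
where we may assume $c\le1$. Hence $\|\mathcal M^l\|_t\le C|t|^{-c\lfloor l/l_0\rfloor}\le C|t|\theta^l$. The remaining frequencies are bounded, and were treated above. ∎

## VII. Dependent blocks: the zeta function.

We now pass from the operator to the periodic orbits, and complete the proofs of Theorems 1 and 2.

### A. Sums over periodic orbits.

The following is Ruelle's telescoping argument [20, 8], written for the metric $d$.

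**Lemma 10.** *Let $|\operatorname{Re}n-1|\le\delta$. Let $\Pi$ be a rank-one spectral projection of $\mathcal M_n$ with eigenvalue $\beta$, or let $\Pi=0$ and $\beta=0$. Then*
$$|Y_k(n)-\beta^k|\le C|n|\Big(\|\Pi\|\,\vartheta^{k/2}+\sum_{j=0}^k\vartheta^{j/2}\,\|\mathcal M_n^{k-j}(1-\Pi)\|\Big).$$

*Proof.* Let $\mathbf 1_w$ be the indicator of $[w]$, and put $x_w=www\dots$, with $x_\emptyset$ arbitrary. For $w\in\mathcal A^j$ we have $\mathcal M_n^j(\mathbf 1_wf)(x)=g_w(x)^nf(wx)$. Hence
$$\|\mathcal M_n^j(\mathbf 1_wf)\|\le C|n|\,\nu[w]^\sigma\Big(\sup_{[w]}|f|+\vartheta^j\operatorname{Lip}f\Big),\tag{23}$$
and $Y_k(n)=\sum_{w\in\mathcal A^k}(\mathcal M_n^k\mathbf 1_w)(x_w)$.

Put $U=\mathcal M_n^k(1-\Pi)$ and $\Sigma_j=\sum_{w\in\mathcal A^j}(U\mathbf 1_w)(x_w)$ for $0\le j\le k$. Let $w^-$ be $w$ without its last block. Then
$$\Sigma_j-\Sigma_{j-1}=\sum_{w\in\mathcal A^j}\big[(U\mathbf 1_w)(x_w)-(U\mathbf 1_w)(x_{w^-})\big].$$
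The series converge absolutely, by (18) and (23). Since $d(x_w,x_{w^-})\le C\vartheta^{j}$, the difference is at most $C|n|\vartheta^{j/2}\|\mathcal M_n^{k-j}(1-\Pi)\|$ in modulus. Together with $|\Sigma_0|\le\|U\|$, this bounds $\Sigma_k$.

If $\Pi\neq0$, write $\Pi f=\chi^*(f)\chi$ with $\chi^*(\chi)=1$. The remaining part of $Y_k$ is
$$\sum_w\chi^*(\mathcal M_n^k\mathbf 1_w)\,\chi(x_w)=\beta^k+\sum_w\chi^*\Big(\mathcal M_n^k\big[\mathbf 1_w\,(\chi(x_w)-\chi)\big]\Big).$$
By (18) and (23), the last sum is at most $C|n|\,\|\Pi\|\vartheta^{k/2}$ in modulus. ∎

### B. The pole at $n=1$.

Write $\operatorname{osc}f=\sup_{x,y}|f(x)-f(y)|$. The bound $g_a\ge c\nu[a]$, and (19) applied to $f$ minus a constant, give
$$\operatorname{osc}\mathcal P^kf\le(1-c)\operatorname{osc}f+C\vartheta^k\operatorname{Lip}f,\qquad \operatorname{Lip}\mathcal P^kf\le C\operatorname{osc}f+C\vartheta^k\operatorname{Lip}f.$$
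So for large $k$, $\mathcal P^k$ strictly contracts the seminorm $\operatorname{osc}+\frac{c}{2C}\operatorname{Lip}$. Hence $1$ is a simple eigenvalue of $\mathcal P$, and the rest of its spectrum lies in a smaller disc.

By analytic perturbation theory, for $n$ near $1$ there are an analytic simple eigenvalue $\beta(n)$ and a projection $\Pi_n$ with $\|\mathcal M_n^k(1-\Pi_n)\|\le C\theta^k$. By Lemma 10, $Y_k(n)=\beta(n)^k+O(\theta^k)$ there. So $(1-\beta(n))\zeta(n)$ is analytic and non-zero near $1$.

For real $n>1$, the bound $g_e\le\theta$ gives $|\beta(n)|\le\theta^{n-1}$, whence $\beta'(1)\ne0$. Thus in some disc $|n-1|<r$, with $r<\delta$, the function $\zeta$ has a simple pole at $1$ and no other pole or zero.

### C. The rest of the line.

Take $t_0=r/4$. Lemma 9, and Lemma 10 with $\Pi=0$, give
$$|Y_k(1+it)|\le C(1+|t|)^{C}\theta^k.\tag{24}$$
This holds on each bounded range $t_0\le|t|\le t_1$. Under (4) it holds uniformly for all $|t|\ge t_0$. On the other hand, (18) gives $|Y_k(n)|\le C\vartheta^{-k/2}$ for $\operatorname{Re}n\ge1-\delta$.

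Consider the disc of radius $r/4$ centred at $1+it$, where $|t|\ge r/2$. Apply the two-constants theorem to its left and right halves. Near the centre, the harmonic measure of the vertical diameter is close to one. Hence (24) extends, with a larger $\theta<1$, to a smaller concentric disc. Under (4), the radius of this disc does not depend on $t$.

So the series (17) for $\ln\zeta$ converges near every point $1+it$ with $|t|\ge r/2$. By (T1) and Lemma 4, $\mathcal N(R)\sim R/\ln R$ whenever $\dim W\ge2$. In particular, such a process is never lattice. Together with section V, this proves Theorem 1.

Under (4), $\ln\zeta$ is analytic and polynomially bounded on the part $|\operatorname{Im}n|\ge r/2$ of a half-plane $\operatorname{Re}n>1-\delta'$. By Cauchy's estimates, so is its derivative, after decreasing $\delta'$. Now (T2) and Lemmas 4 and 7 prove Theorem 2(b). ∎

These results also locate the zeros of the original product (1). By Lemma 4, $\xi(1,n)\zeta(n)$ is an absolutely convergent, non-vanishing product for $\operatorname{Re}n>1-\delta$. In case (a) of Theorem 2, $\xi(1,n)$ therefore has zeros $n_j$ with $\operatorname{Re}n_j\to1$ and $\operatorname{Im}n_j\to\infty$. In case (b), its only zero in some half-plane $\operatorname{Re}n>1-\delta'$ is $n=1$.

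## VIII. Examples.

### A. Two criteria.

Suppose that some $T_w$ has rank one. After $w$ is observed, the law of the hidden state does not depend on the earlier past. The prediction is then determined by the word observed since the last $w$, so $\mathcal X$ is countably unifilar. Under positivity there is a converse.

**Lemma 11.** *Suppose that some $T_w$ is strictly positive. Suppose also that the vectors $T_b|{\rm st}\rangle$ span $\mathbb R^L$, and that so do the vectors $\langle{\rm un}|T_a$. If $\mathcal X$ is countably unifilar, then some product has rank one.*

*Proof.* The support of $T_{mwm}$ is a single rectangle, so $\rho=1$ in Lemma 1. The marks are then all the occurrences of $m$. By Lemma 7 the blocks are independent. Hence $P(amb)P(m)=P(am)P(mb)$ for all words $a,b$. The spanning assumptions give $P(m)\,T_m=T_m|{\rm st}\rangle\langle{\rm un}|T_m$. ∎

Without positivity, rank one is not the right criterion. For a finite unifilar model, every column of every $T(s)$ has at most one non-zero entry. The sets $I_\alpha$ are then single states, and (10) does not depend on $x$. So the blocks are independent and there is no power saving. This includes the process of sums modulo $2$ of neighbouring tosses of a biased coin [21], whose two transfer matrices are invertible.

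### B. The aggregated and the binary symmetric process.

In the three-state aggregated process of [3], one symbol identifies the hidden state, and its transfer matrix has rank one. Thus this process has no power saving. In particular, this applies to the cases solved exactly in [3].

The binary symmetric process has
$$T(1)=\begin{pmatrix}1-\epsilon&0\\0&\epsilon\end{pmatrix}\begin{pmatrix}1-q&q\\q&1-q\end{pmatrix},\qquad T(2)=\begin{pmatrix}\epsilon&0\\0&1-\epsilon\end{pmatrix}\begin{pmatrix}1-q&q\\q&1-q\end{pmatrix},$$
with $0<q<1$ and $0\le\epsilon\le1$. If $q=\frac12$ or $\epsilon\in\{0,\frac12,1\}$, the process is Markov and has no power saving.

For all other parameters the matrices are positive and invertible, and the spanning assumptions of Lemma 11 hold. So there is a power saving. For $q\ne\frac12$, an arbitrarily weak noise therefore changes the order of the error term.

### C. A process with transcendental probabilities.

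We now prove Theorem 3. The example combines a projection with a rotation, a mechanism familiar from singular random matrix products [22].

Let $f_0=(1,1,1)^{\mathsf T}/\sqrt3$, $f_1$, $f_2$ be an orthonormal basis. Let $A_2$ vanish on $f_0$ and rotate the plane of $f_1,f_2$ by an angle $\phi$. Put
$$A_1=f_1f_1^{\mathsf T},\qquad A_3=-A_4=f_0f_1^{\mathsf T}+f_1f_0^{\mathsf T},\qquad T(s)=\tfrac14f_0f_0^{\mathsf T}+\tfrac1{20}A_s.$$
All the entries of $T(s)$ lie within $\frac1{20}$ of $\frac1{12}$, so they are positive. The sum $\sum_sT(s)$ is doubly stochastic.

Let $\phi\in[1,2]$. The vectors $f_0$, $T(3)f_0$ and $T(2)T(3)f_0$ span $\mathbb R^3$, and the same holds for the transposed matrices. So the assumptions of Lemma 11 hold.

For each word $w$, the entries of $\wedge^2T_w$ are trigonometric polynomials in $\phi$. They do not all vanish at $\phi=0$, since there every $T(s)$ acts invertibly on the plane of $f_0,f_1$. So for all but countably many $\phi\in[1,2]$, no product has rank one. By Lemma 11, the process is then not countably unifilar.

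On the other hand,
$$T(1)\,T(2)^k\,T(1)=4^{-k-2}f_0f_0^{\mathsf T}+20^{-k-2}\cos(k\phi)\,f_1f_1^{\mathsf T}.$$
This has rank one if $\cos k\phi=0$. By Theorem 2(a), there is no power saving for a dense set of $\phi$.

For an integer $K\ge1$, let $\Phi_K$ be the set of $\phi\in[1,2]$ such that
$$|\mathcal N(R)-\operatorname{li}R|\le KR^{1-1/K}\qquad\text{for all }R\ge2.$$
This set is closed. Indeed, the weights are continuous in $\phi$ and satisfy $\lambda_w\le2^{-|w|}$. So the inequality passes to a limit in $\phi$ at every $R$ where the limiting $\mathcal N$ is continuous, and then to all $R$ by right-continuity.

Since $\Phi_K$ misses a dense set, it is nowhere dense. By Baire's theorem, some $\phi\in[1,2]$ lies outside all the $\Phi_K$ and outside the countable exceptional set. This proves Theorem 3. ∎

By Theorem 2(b) and Appendix B, the matrices of such a process must have a transcendental entry.

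## IX. Summary.

We read the Euler product of the cycle expansion as a system of generalized primes. For a non-periodic HMP with a finite irreducible hidden chain, these primes obey the prime number theorem unless the process is lattice. The main term contains no constant that depends on the process.

The error term detects the structure of the memory. For algebraic entries or invertible matrices, it has a power saving exactly when the process is not countably unifilar. For singular matrices with transcendental entries, the power saving can fail even when the process is not countably unifilar.

The proof gives no useful numerical value of the exponent $\gamma$. We also did not determine the precise size of the error for countably unifilar processes.

## Appendix A: Supports of the matrix products.

Here we prove Lemma 1. The supports of the products $T_w$, with $w$ non-empty, form a finite semigroup $\mathcal Z$ of Boolean matrices. By irreducibility, for any $i,j$ some $Y\in\mathcal Z$ has $Y_{ji}=1$. Every element of $\mathcal Z$ has an idempotent power, so $\mathcal Z$ contains non-zero idempotents.

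Choose such an idempotent $E$ with $|E\mathcal ZE|$ minimal. If $E'\in E\mathcal ZE$ is a non-zero idempotent, then $E'\mathcal ZE'=E\mathcal ZE$ by minimality. Both $E$ and $E'$ are identity elements of this monoid, so $E'=E$.

*The support $E$ is a disjoint union of rectangles.* Suppose that $E_{ij}=E_{ij'}=E_{i'j}=1$, and choose $Y$ with $Y_{ji}=1$. The path $j'\to i\to j\to i\to\dots\to j\to i'$ shows that $(EYE)^p=E(YE)^p$ has a $1$ in position $(i',j')$ for every $p\ge1$. One of these powers is idempotent, and hence equals $E$. So $E_{i'j'}=1$. Thus any two columns of $E$ are equal or disjoint, and $E=\bigcup_\alpha I_\alpha\times J_\alpha$ with both families disjoint.

*The non-zero elements of $E\mathcal ZE$ permute the rectangles.* Let $Z\in E\mathcal ZE$ have $Z_{ij}=1$, and choose $Y$ with $Y_{ji}=1$. Then $(ZYE)^pZ=(ZY)^pZ\neq0$ for every $p$. So some power of $ZYE=Z(EYE)$ equals $E$, and $Z$ is invertible in the finite monoid $E\mathcal ZE$.

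This monoid acts on the unions of the sets $I_\alpha$. The action preserves unions, and $E$ acts as the identity. An invertible element therefore permutes the sets $I_\alpha$. Since $Z=ZE$, it follows that $Z=\bigcup_\alpha I_{\pi\alpha}\times J_\alpha$ for a permutation $\pi$.

*Choice of $m$.* Let $m_0$ have support $E$, and let $m_1$ have the smallest non-zero rank. By irreducibility, some word $m_0bm_1b'm_0$ has a non-zero product. Its support is invertible in $E\mathcal ZE$. So a power $m$ of this word has support $E$, and it has the smallest non-zero rank. A word that begins and ends with $m$ has a support $Z$ with $EZ=Z=ZE$. This gives property (ii). ∎

## Appendix B: Singular values for algebraic entries.

Let all the entries of the $T(s)$ lie in one number field. Choose an integer $D\ge1$ such that the entries of the $DT(s)$ are algebraic integers.

Let $T_w$ have rank $r\ge1$, and let $\mu$ be a non-zero $r\times r$ minor. Then $D^{r|w|}\mu$ is a non-zero algebraic integer, and all its conjugates are at most $C^{|w|}$ in modulus. Their product is a non-zero integer, so $|\mu|\ge c^{|w|}$.

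The product of the $r$ non-zero singular values of $T_w$ equals $\|\wedge^rT_w\|\ge|\mu|$. Each of them is at most $\sqrt L$. This gives (4).

## Appendix C: Recollection of some facts about counting functions.

Let $(\lambda)$ be a list of numbers in $(0,1)$ with $\sum\lambda^\sigma<\infty$ for all $\sigma>1$. Let $\mathcal N(R)$ count the terms with $\lambda\ge1/R$, and put
$$\zeta(n)=\prod(1-\lambda^n)^{-1},\qquad Z(n)=\frac{\zeta'(n)}{\zeta(n)}+\frac1{n-1}.$$
The following facts are classical; see [5, 8] for their use with periodic orbits.

**(T1)** If $Z$ continues analytically to a neighbourhood of $\operatorname{Re}n\ge1$, then $\mathcal N(R)\sim R/\ln R$.

**(T2)** If $Z$ continues analytically to a half-plane $\operatorname{Re}n>1-\delta$, with polynomial growth in $\operatorname{Im}n$, then (3) holds.

**(T3)** If (3) holds, then $Z$ continues analytically to some half-plane $\operatorname{Re}n>1-\delta$.

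We recall the reasons. One has $-\zeta'/\zeta=\int R^{-n}d\psi(R)$, where
$$\psi(R)=\sum_{\lambda}\ \sum_{j\ge1:\ \lambda^{-j}\le R}\ln\frac1\lambda=\int_1^R\ln r\,d\mathcal N(r)+O(R^{2/3}).$$
By partial summation, $\psi(R)\sim R$ implies $\mathcal N(R)\sim R/\ln R$. Likewise, a power saving for $\psi(R)-R$ is equivalent to (3). Now (T1) is the Wiener–Ikehara theorem, and (T3) follows by integration by parts.

For (T2), take $\delta<1$ and integrate $\psi$ a large number $q$ of times. Shifting the contour in Perron's formula shows that the result is $R^{q+1}/(q+1)!+O(R^{q+1-\delta/2})$. Take $q$ finite differences with step $\pm R^{1-\gamma}$. Since $\psi$ is monotone,
$$\psi(R)=R+O\big(R^{1-\gamma}+R^{1-\delta/2+q\gamma}\big),$$
which is a power saving for small $\gamma$.

## References

[1] Y. Ephraim and N. Merhav, IEEE Trans. Inf. Th. **48**, 1518 (2002).

[2] D. Blackwell, in *Trans. First Prague Conf. Inf. Th.*, p. 13 (Prague, 1957).

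[3] A. E. Allahverdyan, *Entropy of Hidden Markov Processes via Cycle Expansion*, arXiv:0810.4341.

[4] R. Artuso, E. Aurell and P. Cvitanović, Nonlinearity **3**, 325 (1990). R. Mainieri, Chaos **2**, 91 (1992).

[5] W. Parry, Israel J. Math. **45**, 41 (1983). W. Parry and M. Pollicott, Ann. Math. **118**, 573 (1983); Astérisque **187–188** (1990).

[6] H. Bray, R. Canary, L.-Y. Kao and G. Martone, J. Reine Angew. Math. **791**, 1 (2022).

[7] D. Dolgopyat, Ann. Math. **147**, 357 (1998).

[8] M. Pollicott and R. Sharp, Amer. J. Math. **120**, 1019 (1998).

[9] F. Naud, Ann. Sci. École Norm. Sup. **38**, 116 (2005). L. Stoyanov, Nonlinearity **24**, 1089 (2011).

[10] A. Avila, S. Gouëzel and J.-C. Yoccoz, Publ. Math. IHÉS **104**, 143 (2006).

[11] B. Delarue, D. Monclair and A. Sanders, *Locally homogeneous Axiom A flows I: projective Anosov subgroups and exponential mixing*, arXiv:2403.14257.

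[12] J. Li, Ann. Sci. École Norm. Sup. **55**, 1613 (2022).

[13] D. Ruelle, C. R. Acad. Sci. Paris **296**, 191 (1983). M. Pollicott, Invent. Math. **81**, 413 (1985).

[14] M. Roux and B. Vallée, *Information theory: Sources, Dirichlet series, and realistic analyses of data structures*, arXiv:1108.3636.

[15] J. P. Crutchfield and K. Young, Phys. Rev. Lett. **63**, 105 (1989). A. M. Jurgens and J. P. Crutchfield, *Shannon Entropy Rate of Hidden Markov Processes*, arXiv:2008.12886.

[16] M. Allahbakhshi and A. Quas, Trans. Amer. Math. Soc. **365**, 1347 (2013). M. Allahbakhshi, S. Hong and U. Jung, Ergodic Theory Dynam. Systems **35**, 2353 (2015).

[17] G. Birkhoff, Trans. Amer. Math. Soc. **85**, 219 (1957).

[18] R. D. Mauldin and M. Urbański, Israel J. Math. **125**, 93 (2001). O. Sarig, Proc. Amer. Math. Soc. **131**, 1751 (2003).

[19] M. Tsujii and Z. Zhang, Ann. Math. **197**, 65 (2023).

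[20] D. Ruelle, Publ. Math. IHÉS **72**, 175 (1990).

[21] M. Boyle and K. Petersen, *Hidden Markov processes in the context of symbolic dynamics*, arXiv:0907.1858, Example 2.9.

[22] P. Duarte, M. Durães, T. Graxinha and S. Klein, *Random 2D linear cocycles I: dichotomic behavior*, preprint (2025).
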